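# Exact Optimality of Sequential Normalized Maximum Likelihood below the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether sequential normalized maximum likelihood (SNML) can be exactly minimax, under logarithmic loss, for a class of i.i.d. experts that is smaller than every regular parametric family. For $K$ experts whose supports are not all disjoint, it can be optimal for at most $K$ rounds, and this bound is sharp to within one round. For infinitely many experts it can be optimal at every horizon. In that case the minimax regret is either bounded or at least $\frac12\log n-O(1)$, and we characterize the models in the first alternative. Their experts are the normalized restrictions of one measure to an intersection-closed family of sets, in which all members have equally many supersets of each relative size. Counting measure replaces Jeffreys prior, and a zeta function gives the regret exactly. For uniform distributions on groups of roots of unity, this is Riemann's zeta function. We assume neither smoothness nor a common support.

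**Index Terms:** Online Learning, Logarithmic Loss, Normalized Maximum Likelihood, Exchangeability, Discrete Parameters, Zeta Functions

## I. Introduction

A forecaster who competes with a class of experts under log loss minimizes the worst-case regret by using normalized maximum likelihood (NML) [11]. This strategy needs the horizon $n$ in advance. Sequential normalized maximum likelihood (SNML) avoids the difficulty by treating every round as the last. Hedayati and Bartlett [8] proved that SNML is optimal exactly when it is exchangeable. They also proved that it is then the Bayesian strategy with Jeffreys prior, under regularity conditions that include asymptotic normality of the maximum likelihood estimator.

Their first theorem makes sense for any class of experts, while the second needs a continuous parameter. This paper asks what happens when the class is too small to have one: a finite list, a discrete family, or a Cantor set. Can SNML still be optimal, and if so, what takes the place of Jeffreys prior?

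We show that a finite class of $K$ experts cannot keep SNML optimal beyond round $K$, unless a single outcome always identifies the expert. We then treat all classes whose minimax regret falls below the one-parameter rate $\frac12\log n$. For these, optimality at every horizon forces bounded regret and a combinatorial structure. The experts can differ only in their supports, the supports must satisfy a counting identity, and the optimal prior is flat. Such models are plentiful: every finite family of overlapping uniform distributions on finite sets extends to one.

Earlier work on exact horizon independence concerns continuous parameters. Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski [4] showed that the Gaussian, gamma and Tweedie $3/2$ families are the only one-dimensional natural exponential families with exchangeable SNML. They require the parameter set to have nonempty interior and explicitly set finite subfamilies aside. Harremoës [7] derived Jeffreys prior for exponential families from extendability. Barron, Roos and Watanabe [3] represented NML by signed priors that depend on the horizon, and Watanabe and Roos [13] proved that no horizon-independent strategy is asymptotically minimax for the multinomial model.

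The objects in our answer have appeared elsewhere. Uniform distributions on sets are used in Bayesian concept learning [12]. Our counting identity is a numerical weakening of the defining property of Stanley's upper homogeneous posets [5], [9]. To our knowledge, their connection with minimax prediction is new.

## II. Definitions and Notation

Densities and integrals are taken with respect to a $\sigma$-finite measure $\lambda$ on $\mathcal X$ and its products.

**Definition 1** (Model). *A model is a family of probability densities $p_\theta:\mathcal X\to[0,\infty)$, $\theta\in\Theta$, called experts, that define distinct distributions. Put $p_\theta(x^n)=\prod_i p_\theta(x_i)$ and $M(x^n)=\sup_\theta p_\theta(x^n)$. We assume separability: some countable subfamily has the same function $M$. The support of an expert is the set $\{p_\theta>0\}$.*

Likelihoods ignore order, so we treat data as multisets. We write $a+b$ for concatenation, $ka$ for $k$ copies of $a$, and $|a|$ for length. Prediction starts after a fixed initial sequence $a_0$ of length $m\ge0$ with $M(a_0)>0$. Experts with $p_\theta(a_0)=0$ play no part, and we discard them.

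**Definition 2** (History). *A history is a multiset $a$ that contains $a_0$ and has $M(a)>0$. Set*
$$w_\theta(a)=\frac{p_\theta(a)}{M(a)},\qquad \rho(a)=\int\frac{M(a+y)}{M(a)}\,dy=\int\sup_\theta w_\theta(a)p_\theta(y)\,dy\ \ge 1 .$$
*An expert with $w_\theta(a)=1$ is a leader at $a$.*

We assume that $M(a)$ and $\rho(a)$ are finite for every history, so that SNML is defined.

**Definition 3** (NML). *For $n\ge m$, let $R_n=\log\int M(a_0+y^{n-m})\,dy^{n-m}$. When this is finite, NML at horizon $n$ is the density $e^{-R_n}M(a_0+y^{n-m})$.*

The nondecreasing sequence $R_n$ is the minimax conditional regret [6, chap. 11].

**Definition 4** (SNML). *After a history $a$, SNML assigns the density*
$$q(y^j\mid a)=\frac{M(a+y^j)}{M(a)\prod_{i=0}^{j-1}\rho(a+y^i)},\tag{1}$$
*which is zero if $M(a+y^j)=0$. It is optimal at horizon $n$ if $q(y^{n-m}\mid a_0)$ equals NML. It is exchangeable at horizon $n$ if this density is invariant under permutations of $y^{n-m}$.*

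As in [8], these identities are required for all sequences. When no horizon is named, we mean every horizon.

**Definition 5** (Bayesian). *A possibly improper prior $\pi$ with $0<\int p_\theta(a_0)\,d\pi<\infty$ defines the strategy $\int p_\theta(a_0+y^j)\,d\pi\big/\int p_\theta(a_0)\,d\pi$.*

The next lemma adapts [8, Theorem III.1] to likelihoods that may vanish.

**Lemma II.1.** *(i) Let SNML be exchangeable at horizon $n$. If $a$ and $a+x+y$ are histories and $|a|+2\le n$, then $\rho(a+x)=\rho(a+y)$.*

*(ii) For $m\ge1$, optimality and exchangeability of SNML are each equivalent to $\rho(a)$ depending only on $|a|$. In that case, writing $\rho_n$ for its value at length $n$,*
$$\int M(a+y^j)\,dy^j=M(a)\,\rho_n\cdots\rho_{n+j-1}=M(a)\,e^{R_{n+j}-R_n},\qquad n=|a|.\tag{2}$$

*Proof.* Continue $a$ to length $n$ by $(x,y,x,\dots,x)$ and by $(y,x,x,\dots,x)$. The two expressions (1) differ only in the factors $\rho(a+x)$ and $\rho(a+y)$, which proves (i).

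For (ii), optimality implies exchangeability. Under exchangeability, (i) lets us replace the outcomes after $a_0$, one at a time, by a fixed outcome from $a_0$ without changing $\rho$. So $\rho$ depends only on length. In turn, this property and (1) give (2) and optimality. □

We use the Hellinger metric $H$, where $H^2(p,p')=1-\int\sqrt{pp'}$. The maximum of finitely many nonnegative numbers is at least their sum minus their pairwise minima. Hence, for finitely many densities $p_i$ and weights $c_i\ge0$,
$$\int\max_i c_ip_i(y^j)\,dy^j\ \ge\ \sum_i c_i-\sum_{i<l}\sqrt{c_ic_l}\,e^{-jH^2(p_i,p_l)} .\tag{3}$$

**Definition 6** (Homogeneous Set Model). *A model with supports $A_\theta$ is a homogeneous set model if the following hold.*

1. *There are a function $h$ and constants $N_\theta>0$ such that $p_\theta=h\,\mathbf 1_{A_\theta}/N_\theta$.*
2. *The intersection of any nonempty collection of supports is a support.*
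3. *For each $r\ge1$, the number $z(r)$ of experts $\theta'$ with $A_{\theta'}\supseteq A_\theta$ and $N_{\theta'}=rN_\theta$ does not depend on $\theta$.*

*Its zeta function is $Z(s)=\sum_r z(r)r^{-s}$, and we require $Z(m)<\infty$.*

## III. Main Results

Theorem III.1 treats finite classes at a single horizon. Theorem III.2 characterizes optimality at all horizons below the parametric rate. Its hardest implication uses the gap in possible regrets, which is proved independently as Theorem III.3. Theorem III.4 determines which finite classes occur inside the resulting models.

**Theorem III.1.** *Let $m=0$ and let the model have $K\ge2$ experts. If SNML is exchangeable, and in particular if it is optimal, at even one horizon $n>K$, then the supports of the experts are pairwise disjoint.*

Example IV.1 gives overlapping experts for which SNML is optimal for $K-1$ rounds, and for $K$ rounds when $K\le4$.

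*Proof.* We first show that every model with at most $t+1$ experts satisfies
$$\inf\{\rho(a):a\text{ is a history of length }t\}=1.\tag{4}$$
The argument follows the extremal method of Bang [2]. Its conclusion is a discrete relative of a theorem of Akopyan and Karasev on affine partitions [1, Corollary 3.3].

List all the experts as $\theta_0,\dots,\theta_t$, with repetitions if necessary, and let $\bar p$ be the average of the listed densities. For $0<\varepsilon<1$, put $f_i=(1-\varepsilon)p_{\theta_i}+\varepsilon\bar p$. The function
$$\Psi(y_0,\dots,y_t)=\frac{M(y_0+\dots+y_t)}{f_0(y_0)\cdots f_t(y_t)}$$
is bounded and not identically zero on $\{\bar p>0\}^{t+1}$. Choose a point where it is within a factor $1+\varepsilon$ of its supremum. Let $\theta_i$ be a leader there, and let $a$ consist of the coordinates other than $y_i$. Varying coordinate $i$ gives, whenever $\bar p(y)>0$,
$$\frac{M(a+y)}{f_i(y)}\le(1+\varepsilon)\frac{p_{\theta_i}(a)\,p_{\theta_i}(y_i)}{f_i(y_i)}\le\frac{1+\varepsilon}{1-\varepsilon}\,M(a).$$
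Multiplying by $f_i(y)$ and integrating yields $\rho(a)\le(1+\varepsilon)/(1-\varepsilon)$. This proves (4).

Now join two experts when their supports meet, and restrict attention to one connected component. On its nonempty histories, $M$ and $\rho$ are the same as for the full model. Fix $1\le t\le K$. If $|a|=t$ and $p_\theta(a)>0$, Lemma II.1(i) gives $\rho(a)=\rho(tx)$ for every $x$ in the support of $\theta$. By connectedness, $\rho$ is constant at length $t$. By (4), it equals one at lengths $K-1$ and $K$.

If $\rho(a)=1$, every leader $\theta$ at $a$ satisfies $M(a+y)=M(a)p_\theta(y)$ for almost every $y$. Thus the leader is unique, and it remains a leader after almost every next outcome.

Let $t=K-1$ and draw $X_1,X_2,\dots$ independently from an expert $\theta$. Almost surely, the leaders at $(X_1,\dots,X_t)$ and $(X_2,\dots,X_{t+1})$ both equal the unique leader at $(X_1,\dots,X_{t+1})$. Iterating, the independent blocks $(X_1,\dots,X_t)$ and $(X_{t+1},\dots,X_{2t})$ have the same leader. That leader is therefore almost surely a fixed expert $\theta'$. Since $p_{\theta'}(X^t)\ge p_\theta(X^t)$ almost surely and both are densities, $\theta'=\theta$.

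The leader at length $t$ thus identifies the expert without error. So the $t$-fold products, and hence the experts themselves, are mutually singular, and $\rho(a)=\sum_\theta w_\theta(a)$. An outcome $x$ in two supports would give $\rho(tx)>1$. Therefore every component is a single expert. □

**Theorem III.2.** *Let $m\ge1$ and suppose that*
$$\liminf_{n\to\infty}\left(R_n-\tfrac12\log n\right)=-\infty.\tag{5}$$
*Then the following are equivalent.*

*(a) NML = SNML at every horizon.*

*(b) SNML is exchangeable.*

*(c) NML = Bayesian: one prior gives NML at every horizon.*

*(d) NML = Bayesian with the flat prior: $\Theta$ is countable, and counting measure gives NML at every horizon.*

*(e) The model is a homogeneous set model.*

*When they hold, the prior in (c) is a multiple of counting measure, and*
$$\rho_n=\frac{Z(n)}{Z(n+1)},\qquad R_n=\log M(a_0)+\log\frac{Z(m)}{Z(n)}.\tag{6}$$
*Moreover, every homogeneous set model satisfies (5).*

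Condition (5) holds, for instance, whenever $\sum_\theta p_\theta(a_0)<\infty$, because this sum bounds $e^{R_n}$.

*Proof.* Lemma II.1 gives (a) ⇔ (b), and (d) ⇒ (c) is trivial.

(c) ⇒ (a): The marginals of a Bayesian strategy are consistent, so $\rho(a)=e^{R_{n+1}-R_n}$ for every history of length $n$. Lemma II.1 applies.

(e) ⇒ (d): For a history $a$, the smallest support containing its outcomes belongs to the leader. The experts with $p_\theta(a)>0$ are exactly those whose supports contain this one. Hence
$$\sum_\theta p_\theta(a)=M(a)\,Z(|a|).$$
Taking $a=a_0$ shows that $\Theta$ is countable. Integrating the identity gives (6) and (d). Since $Z(n)\ge1$, the regret is bounded, so (5) holds automatically. The laws of infinite sequences under distinct experts are mutually singular. A mixture therefore determines its weights, which proves uniqueness of the prior.

(a) ⇒ (e): By Theorem III.3 below, $R_n$ is bounded. Thus $Z_n=\prod_{t\ge n}\rho_t$ is finite and tends to one. We claim that for every history,
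$$\sum_\theta p_\theta(a)=Z_{|a|}\,M(a).\tag{7}$$
Apply (2) and (3) to finitely many experts with weights $p_\theta(a)$, and let $j\to\infty$. This shows that the left side of (7) is at most the right side. In particular, $\Theta$ is countable. The reverse inequality follows from (2) by bounding the supremum by the sum.

At $ka$, equation (7) reads $\sum_\theta w_\theta(a)^k=Z_{k|a|}$, which tends to one as $k\to\infty$. The weights are summable and have supremum one. So there is exactly one leader $\theta_a$, and the other weights are bounded by some $\gamma_a<1$.

Fix an outcome $x$ in $a_0$, and let $b=a_0+y$ be a history. For $k\ge2$, obtain $c_k^+$ from $kb$ by replacing one $x$ with $y$, and $c_k^-$ by replacing one $y$ with $x$. Both are histories, and for $\theta\ne\theta_b$,
$$p_\theta(c_k^\pm)\le\bigl(\gamma_bM(b)\bigr)^{k-2}M(c_2^\pm).$$
So $\theta_b$ leads at both for large $k$, and $M(c_k^+)M(c_k^-)=M(kb)^2$. By (7),
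$$\Bigl(\sum_\theta p_\theta(c_k^+)\Bigr)\Bigl(\sum_\theta p_\theta(c_k^-)\Bigr)=\Bigl(\sum_\theta\sqrt{p_\theta(c_k^+)p_\theta(c_k^-)}\Bigr)^2 .$$
Equality in the Cauchy–Schwarz inequality shows that $p_\theta(y)/p_\theta(x)$ is the same for all experts with $p_\theta(y)>0$. This is property 1, with $h(y)=\sup_\theta p_\theta(y)/p_\theta(x)$ and $N_\theta=1/p_\theta(x)$.

The leader $\theta_a$ now minimizes $N_\theta$ among the experts with $p_\theta(a)>0$. Padding $a$ with copies of $x$ turns (7) into
$$\sum_{\theta:\,p_\theta(a)>0}\left(N_{\theta_a}/N_\theta\right)^n=Z_n\qquad(n\ge|a|).\tag{8}$$
If $y\in A_{\theta_a}$, then $\theta_{a+y}=\theta_a$. Comparing (8) for $a$ and $a+y$ at $n=|a|+1$ shows that observing $y$ removes no term from the sum. Thus $A_{\theta_a}$ is the smallest support containing the outcomes of $a$.

Let $B$ be the intersection of a nonempty collection of supports. Only finitely many supports lie in $B$, since $\sum_\theta N_\theta^{-m}<\infty$. As $a$ ranges over histories with outcomes in $B$, the sets $A_{\theta_a}$ therefore form a finite family. This family is directed by inclusion and has union $B$, so one of its members equals $B$. This proves property 2, and it shows that every expert is a leader at some history.

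Consequently, for every $\theta$ and all large $n$, (8) gives
$$\sum_{A_{\theta'}\supseteq A_\theta}(N_\theta/N_{\theta'})^n=Z_n .$$
Each of these series has only finitely many ratios $N_{\theta'}/N_\theta$ in any bounded interval. If two of them had different coefficients, the smallest ratio at which they differ would dominate their difference as $n\to\infty$. This proves property 3. Finally, (8) at $a_0$ gives $Z(m)=Z_m<\infty$. □

**Theorem III.3.** *If $m\ge1$ and SNML is exchangeable, then either $R_n$ is bounded or $R_n\ge\frac12\log n-O(1)$.*

*Proof.* The statement concerns only $M$, so we may take $\Theta$ countable. Suppose, for a contradiction, that (5) holds and $R_n\to\infty$. We will show that (5) forbids travelling a fixed distance through the model in arbitrarily small steps, whereas $R_n\to\infty$ makes this possible.

Call a sequence of experts *maximizing* for a history $a$ if $w_\theta(a)\to1$ along it. If $x$ occurs in $a$ and $p_\theta(a)\ge\delta>0$, then
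$$\delta^2/M(2a-x)\ \le\ p_\theta(x)\ \le\ M(a+x)/\delta,\tag{9}$$
where $2a-x$ is the history $2a$ with one copy of $x$ removed.

*Step 1: $\rho_n\to1$.* By (5), $\inf_n\rho_n=1$. Fix a history $a$, an outcome $x$ in it, and an integer $0\le r<|a|$. Applying (9) along a maximizing sequence gives $M(ka+rx)\ge cM(a)^k$, with $c>0$ independent of $k$. Also $p_\theta(ka+rx)\le p_\theta(a)^{k-1}M(a+rx)$. Hence $w_\theta(ka+rx)\le Cw_\theta(a)^{k-1}$ for a constant $C$. Weights are at most one, so for $k\ge2$,
$$w_\theta(ka+rx)\le C^{1/(k-1)}w_\theta(a).$$
It follows that $\limsup_n\rho_n\le\rho_{|a|}$. Since $a$ was arbitrary, $\rho_n\to1$.

*Step 2: a limiting maximum likelihood density.* Define
$$g_a(y)=\lim_{k\to\infty}\sup_\theta w_\theta(a)^kp_\theta(y),\qquad S_a=\{g_a>0\}.$$
The limit is decreasing and its terms have integrals $\rho_{k|a|}$, so $g_a$ is a probability density. It is jointly measurable in $y$ and the outcomes of $a$. Along any maximizing sequence for $a$,
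$$\limsup p_\theta(y)\le g_a(y)\quad\text{for every }y.\tag{10}$$
The sequence is eventually dominated by $2M(a+y)/M(a)$, so $\int(p_\theta-g_a)^+\to0$. It therefore converges to $g_a$ in $L^1$, and a subsequence converges almost everywhere. In particular,
$$M(a+y^j)\ge M(a)\,g_a(y^j)\quad\text{almost everywhere}.\tag{11}$$

*Step 3: fine chains are short.* For all $c,d>0$ there is an $\varepsilon>0$ with the following property. If a finite chain of experts has $p_\theta(a_0)\ge c$ throughout and consecutive Hellinger distances at most $\varepsilon$, then its endpoints are within distance $d$.

Otherwise, for each $j$ take a violating chain with $\varepsilon=j^{-1/2}$. For each integer $0\le i\le d\sqrt j/3$, let $p_i$ be its first member at distance at least $3i/\sqrt j$ from the start. Then $H(p_i,p_l)\ge2|i-l|/\sqrt j$, and (3) gives
$$e^{R_{m+j}}\ge c\,\frac{d\sqrt j}{3}\Bigl(1-\sum_{s\ge1}e^{-4s^2}\Bigr).$$
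This holds for every $j$, contradicting (5).

*Step 4: stability of $g_a$.* Let $a$ and $b=a+y^j$ be histories. Suppose that $p_\theta(b)$ is bounded away from zero along some maximizing sequence for $a$. We show that $g_b=g_a$.

By (9), we can fix maximizing sequences for $a$ and for $b$ along which both $p_\theta(a)$ and $p_\theta(b)$ are at least some $\delta_0>0$. For $k\ge2$ and $0\le i\le k$, put $c_i=(k-i)a+ib$. Choose $\theta_i$ with $w_{\theta_i}(c_i)\ge1-1/k$, taking $\theta_0$ and $\theta_k$ from the two fixed sequences. For $0<i<k$,
$$\tfrac12M(a)^{k-i}\delta_0^{\,i}\le\tfrac12M(c_i)\le p_{\theta_i}(c_i)\le M(a)^{k-i}p_{\theta_i}(b)^i.$$
So $p_{\theta_i}(b)\ge\delta_0/2$, and symmetrically $p_{\theta_i}(a)\ge\delta_0/2$. These bounds also hold at the endpoints.

Apply the identity $p_\theta(c_{i+1})p_\theta(a)=p_\theta(c_i)p_\theta(b)$ to $\theta_i$ and to $\theta_{i+1}$. It gives
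$$w_{\theta_{i+1}}(c_i)\ge\delta:=\frac{\delta_0^2}{16M(a)M(b)}.$$
With $n=|c_i|\ge k$, (2) and (3) now yield, for every $l\ge1$,
$$\rho_n\cdots\rho_{n+l-1}\ \ge\ 1-\tfrac1k+\delta-\exp\bigl(-lH^2(p_{\theta_i},p_{\theta_{i+1}})\bigr).$$
For fixed $l$, the left side tends to one as $k\to\infty$, uniformly in $i$. So eventually every exponential is at least $\delta/2$. As $l$ is arbitrary, the largest step of the chain tends to zero. By (9), $p_{\theta_i}(a_0)$ is bounded below uniformly in $i$ and $k$. Step 3 shows that the distance between the endpoints tends to zero. The endpoints converge to $g_a$ and $g_b$, so $g_a=g_b$.

Using an almost everywhere convergent maximizing sequence, we conclude that $g_{a+y^j}=g_a$ for almost every $y^j\in S_a^j$.

*Step 5: equality in (11) on $S_a$.* Let $n=|a|$, let $E\subseteq S_a$ be measurable, and put $\gamma=\int_Eg_a$. For almost every $y^i\in E^i$, the history $b=a+y^i$ has $g_b=g_a$. Applying (11) outside $E$ gives
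$$\int_EM(b+y)\,dy\le M(b)\,(\rho_{n+i}-1+\gamma).$$
By iteration, every expert satisfies
$$p_\theta(a)\Bigl(\int_Ep_\theta\Bigr)^j\le M(a)\prod_{i<j}(\rho_{n+i}-1+\gamma).$$
If $p_\theta(a)>0$, taking $j$th roots and letting $j\to\infty$ gives $\int_Ep_\theta\le\gamma$. Thus $p_\theta\le g_a$ almost everywhere on $S_a$.

Delete a null set from $S_a$ so that all these countably many inequalities hold on $S_a$, and a fixed maximizing sequence converges to $g_a$ there. Then
$$M(ka+x^j)=M(a)^k\,g_a(x^j)\qquad\text{for all }k\ge1\text{ and }x^j\in S_a^j.\tag{12}$$

*Step 6: further data only rescale $g_a$ on $S_a$.* Let $n=|a|$. We prove the following for almost every $y^j$ such that $b=a+y^j$ is a history.

> $(\ast)$ There is a number $u(a,b)>0$ with $g_b=u(a,b)\,g_a$ almost everywhere on $S_a$. Moreover, some sequence of experts converges to $g_b$ in $L^1$ and has $w_\theta(a)\to u(a,b)^n$.

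For $x\in S_a$, write $\alpha_\theta=w_\theta(a)$ and $\beta_\theta=(p_\theta(x)/g_a(x))^n$, and set
$$F_i=\sup_\theta\alpha_\theta^{3-i}\beta_\theta^{\,i}\,p_\theta(y^j),\qquad i=0,1,2.$$
The three histories $(3-i)a+inx$ have the same length. By (12) and (2), the three functions $F_i$ therefore have the same finite integral over $y^j$. Since $F_1\le\sqrt{F_0F_2}\le(F_0+F_2)/2$, they agree almost everywhere. By Fubini's theorem, for almost every $y^j$ they agree for almost every $x\in S_a$. Fix such a $y^j$ for which $b$ is a history, so that $F_0>0$.

Put $c=3a+y^j$. By (9) and Step 4, $g_c=g_b$. Let $W$ be the smallest limit of $\alpha_\theta$ along maximizing sequences for $c$. It exists by a diagonal argument and is positive by (9). Take a maximizing sequence for $c$ that converges almost everywhere and has $\alpha_\theta\to W$. Along it, $\alpha_\theta^3p_\theta(y^j)\to F_0$, while $\alpha_\theta^2\beta_\theta p_\theta(y^j)\le F_1=F_0$. Hence $\limsup\beta_\theta\le W$, and $g_c\le W^{1/n}g_a$ almost everywhere on $S_a$.

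Conversely, fix $x$ with $F_0=F_1=F_2$, and take experts with $\alpha_\theta^2\beta_\theta p_\theta(y^j)\to F_1$. The quantities $\alpha_\theta^3p_\theta(y^j)$ and $\alpha_\theta\beta_\theta^2p_\theta(y^j)$ are at most $F_1$, and their product tends to $F_1^2$. So both tend to $F_1$. The sequence is therefore maximizing for $c$, and $\beta_\theta/\alpha_\theta\to1$. It follows that $\liminf\beta_\theta\ge W$, and (10) gives $g_c(x)\ge W^{1/n}g_a(x)$. This proves $(\ast)$ with $u(a,b)=W^{1/n}$. Note that
$$u(a,b)=\int_{S_a}g_b,\qquad H^2(g_a,g_b)=1-\sqrt{u(a,b)}.\tag{13}$$

*Step 7: small rescalings are always available.* Fix a history $a$ of length $n$. Draw $Y_1,Y_2,\dots$ from SNML after $a$, and put $U_t=\int_{S_a}g_{a+Y^t}$. By (11) and Step 1, the conditional law of the next $j$ outcomes is within $o(1)$ in total variation of the $j$-fold product of $g_{a+Y^t}$, uniformly in $Y^t$ as $t\to\infty$. Exchangeability and (12) then give
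$$\lim_{t\to\infty}\mathbb E\,U_t^j=\Pr(Y_1,\dots,Y_j\in S_a)=e^{R_n-R_{n+j}}.$$
So $U_t$ converges in distribution to a law $\mu_n$ on $[0,1]$ that depends only on $n$. Comparing moments shows that
$$\mu_n(du)=e^{R_n-R_m}u^{n-m}\mu_m(du).$$
Since $R_n\to\infty$, the law $\mu_m$ has no atom at one. Since $R_n=o(n)$, it gives positive mass to every neighborhood of one. Given $0<\varepsilon<1/2$, there is thus an $\eta\in(0,\varepsilon)$ such that $I=(1-\varepsilon,1-\eta)$ has positive mass under $\mu_m$, and hence under every $\mu_n$. Therefore, from every history, $\Pr(U_t\in I)>0$ for some $t$.

*Step 8: a fine chain that is not short.* Call a history $a$ *typical* if $(\ast)$ holds for $(a_0,a)$ and for $(a_0,b)$ at almost every history $b$ extending $a$, of each length. The history $a_0$ is typical. By Fubini's theorem, so is almost every history extending a typical one.

Steps 6 and 7 therefore provide typical histories $a_0,a_1,\dots$, each extending the last, such that $(\ast)$ holds for consecutive pairs and $u(a_i,a_{i+1})\in I$. By $(\ast)$, $S_{a_0}\subseteq S_{a_i}$ up to a null set, so
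$$u(a_0,a_k)=\prod_{i<k}u(a_i,a_{i+1})\le(1-\eta)^k.$$
Stop at the first $k$ for which this product is at most $1/2$. All the products up to that point are at least $1/4$.

By (13), consecutive densities $g_{a_i}$ are at distance less than $\sqrt\varepsilon$, while $H(g_{a_0},g_{a_k})>1/2$. By $(\ast)$, each $g_{a_i}$ can be approximated arbitrarily well by experts with $p_\theta(a_0)\ge5^{-m}M(a_0)$. Since $\varepsilon$ is arbitrary, this contradicts Step 3. □

The last theorem shows that property 1 of Definition 6 is the only restriction visible in finitely many experts. The proof uses a weighted form of the Möbius identity that Hopkins [9] observed for upper homogeneous posets.

**Theorem III.4.** *Consider finitely many probability mass functions on a countable set, all positive at some outcome $x$. The following are equivalent.*

*(a) Any two are proportional on the intersection of their supports.*

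*(b) For all sufficiently large $m$, they belong to a homogeneous set model on a larger countable set, with initial sequence $a_0=mx$.*

*Proof.* Property 1 gives (b) ⇒ (a). Assume (a), and let $h(y)$ be the common nonzero value of $p_\theta(y)/p_\theta(x)$ on the union of the supports. Close the supports under intersection to get a finite family $\mathcal L$, and let $N_A=\sum_{y\in A}h(y)$. With $\mu$ the Möbius function of $\mathcal L$, put
$$D_A(s)=\sum_{B\in\mathcal L,\,B\supseteq A}\mu(A,B)\left(\frac{N_A}{N_B}\right)^s,\qquad\text{so that}\qquad\sum_{B\in\mathcal L,\,B\supseteq A}\left(\frac{N_A}{N_B}\right)^sD_B(s)=1.$$
Each $D_A-1$ is a finite integer combination of terms $r^{-s}$ with $r>1$. Choose a finite sum $G$ of such terms for which every $G_A=D_A-1+G$ has nonnegative coefficients.

For each term $r^{-s}$ of $G_A$, counted with multiplicity, give $A$ a child $A\cup\{y\}$. Here $y$ is a new outcome with $h(y)=(r-1)N_A$. Give every new set children in the same way according to $G$, and continue indefinitely, always with fresh outcomes. Each resulting set consists of a member of $\mathcal L$ and a path in the tree attached to it, so the family is closed under intersections.

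Suppose $G(s)<1$. The sum of $(N_A/N_B)^s$ over all supersets $B$ of a new set $A$ is $1/(1-G(s))$. For $A\in\mathcal L$ it is
$$\sum_{B\in\mathcal L,\,B\supseteq A}\left(\frac{N_A}{N_B}\right)^s\left(1+\frac{G_B(s)}{1-G(s)}\right)=\frac1{1-G(s)}.$$
The normalized restrictions of $h$ to these sets thus form a homogeneous set model whenever $G(m)<1$, which holds for all large $m$. □

## IV. Examples

**Example IV.1.** We examine the sharpness of Theorem III.1. For $K\ge3$, let $p_\theta$ be uniform on $\{1,\dots,K\}\setminus\{\theta\}$. Then $M(x^n)=(K-1)^{-n}$ for $n\le K-1$, so SNML and NML are both uniform at these horizons.

For $K\le4$, Bernoulli experts attain $K$ rounds. By (1), it suffices to check that $\rho$ is constant at each length below $K$. Each model below is symmetric under exchanging zeros and ones, which settles length one.

- For $K=2$, take success probabilities $1/3$ and $2/3$.
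- For $K=3$, take $1-u$, $1/2$ and $u$, where $u=(1+\sqrt5)/4$. Since $u^2(1-u)=1/8$, the experts $u$ and $1/2$ tie at $110$. Hence $\rho(11)=\rho(10)=1$.
- For $K=4$, let $z$ be the real root of $z^3=z^2+2$. Put $s=(z^3-1)/(z^4-1)\approx0.533$ and $u=zs\approx0.904$, and take $1-u$, $1-s$, $s$ and $u$. The experts $u$ and $s$ tie at $1110$, and $s$ and $1-s$ tie at $1100$. So $\rho=1$ at length three. At length two, $\rho(11)=zs+(1-s)/z^2$ and $\rho(10)=2s$, and these are equal by the equation for $z$.

**Example IV.2.** Let $\mathcal X$ be the set of all roots of unity, and let $p_N$ be uniform on the $N$th roots of unity. These supports are closed under intersection. Each has exactly one superset of relative size $r$ for every positive integer $r$. Thus $Z$ is Riemann's zeta function. After any initial sequence of length $m\ge2$, SNML, NML and the Bayesian strategy with the flat prior on $N$ coincide, and
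$$R_n=\log M(a_0)+\log\frac{\zeta(m)}{\zeta(n)}.$$

More generally, take the uniform distributions on the finite subgroups of $(\mathbb Q/\mathbb Z)^d$. The quotient by any such subgroup is isomorphic to the whole group, which gives homogeneity. By duality, the subgroups of order $r$ correspond to the subgroups of $\mathbb Z^d$ of index $r$. The classical count of these [10, chap. 15] gives $Z(s)=\zeta(s)\zeta(s-1)\cdots\zeta(s-d+1)$. Theorem III.2 applies for every $m\ge d+1$.

**Example IV.3.** Let the experts be uniform on $\{1,\dots,N_i\}$, where $N_1<N_2<\cdots$ and $N_1$ is at least the largest initial outcome. For $m\ge2$ the regret is bounded, since $\sum_iN_i^{-m}<\infty$. The model is homogeneous exactly when the $N_i$ form a geometric progression. If the ratio is $r$, then $Z(s)=1/(1-r^{-s})$. For any other sequence, including consecutive integers, neither SNML nor any fixed Bayesian strategy is optimal at all horizons.

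**Example IV.4.** For the Gaussian location family with unit variance and $m\ge1$, direct integration gives $\rho_n=\sqrt{(n+1)/n}$. Hence $R_n=\log M(a_0)+\frac12\log(n/m)$, and the threshold in Theorems III.2 and III.3 cannot be raised.

Without exchangeability there is no gap. Restrict the mean to the middle-thirds Cantor set, and put $\kappa=\log2/\log3$. This set is covered by $O(n^{\kappa/2})$ intervals of length $n^{-1/2}$, each of which contributes $O(1)$ to $e^{R_n}$. So $R_n\le\frac\kappa2\log n+O(1)$, while (3) shows that $R_n$ is unbounded.

## V. Discussion

Below the rate $\frac12\log n$, a strategy can be exactly minimax at every horizon only if it learns by elimination. An outcome may rule experts out, but among those that remain, its value carries no information. The optimal prior is then flat, and a finite class with more than one expert never qualifies.

Two questions remain. For $K\ge5$, we have not decided whether the longest optimal horizon for overlapping experts is $K-1$ or $K$. We also do not know whether the unbounded alternative of Theorem III.3 can occur on a countable outcome space. If it cannot, then homogeneous set models account for all conditional horizon-independent prediction of discrete data.
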